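# Local Linear Convergence of BFGS with a Randomized Line Search on Definitely Curved Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method near a nondegenerate minimizer of a convex function that is locally the maximum of two smooth functions. We assume that both Hessians are positive definite along the ridge where the two functions agree, and that this ridge has definite curvature. The update is unmodified, and the line search is the usual Armijo–Wolfe bisection, except that its first trial step is drawn at random from $[1,2]$. We prove that, with probability one, the values at the iterates converge R-linearly with respect to the number of function evaluations. This holds in every dimension, for every smooth starting point near the minimizer and every positive definite initial matrix. The proof tests the Hessian approximations against paraboloids inscribed in the ridge. Finally, an example in two variables shows that the Armijo–Wolfe conditions alone allow arbitrarily slow convergence on such functions.

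**Keywords** BFGS · Nonsmooth · Line search · Partial smoothness · Linear convergence · Exact penalty

**Mathematics Subject Classification** 90C30 · 90C53 · 65K05

## 1 Introduction

We study the rate of convergence of the BFGS method at nonsmooth minimizers. For smooth convex functions, convergence follows from a comparison between the trace and the determinant of the Hessian approximations, due to Powell [1] and refined by Byrd and Nocedal [2]. That comparison breaks down when the gradient jumps. Nevertheless, Lewis and Overton [3] observed linear convergence on a wide range of nonsmooth problems. Their Challenge 7.1 asks whether this happens with probability one when the initial data are random.

Lewis and Zhang [4] examined the simplest mixture of smooth and nonsmooth behavior, a *ridge* along which two smooth functions meet. For $u^2+\max\{v,-av\}$ they found linearly convergent sequences generated by an exact line search, and they measured the rate per function evaluation of an inexact one. They also showed that the method cannot stall on a ridge formed by two affine functions, a result sharpened by Xie and Wächter [5]. They closed by asking for true convergence proofs.

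Several have since appeared. Guo and Lewis [6] treated certain isolated nonsmooth minimizers. Gebken [7] proved criticality of limits under assumptions on the eigenvalues of the quasi-Newton matrices. Xie [8] proved convergence on $u^2+|v|$ and on all norms, and local convergence on nondegenerate convex maxima of smooth functions in the plane. He also showed that the method can fail on convex polyhedral functions. Chen [9] constructed functions on which the convergence is linear, with factors arbitrarily close to one. These results do not provide a linear rate on a curved ridge, or convergence there beyond the plane without assumptions on the matrices.

We prove local linear convergence, counting every function evaluation, at nondegenerate ridge minimizers of convex functions in any dimension. Both pieces must have positive definite Hessians along the ridge, and the ridge must have definite curvature. The class includes exact penalty functions for smooth strongly convex programs with one active constraint. The neighborhood and the rate are independent of the initial matrix. Our only change to the algorithm of [3,4] is that each line search begins at a random trial step. Some restriction on the steps is necessary: we construct a function in the class for which the Armijo–Wolfe conditions imply no rate at all.

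The proof uses the fact that the first half of the BFGS update annihilates the step. Xie [8] exploited this fact to carry comparison vectors and positive semidefinite matrices along the iterates. Our main new tool is an *indefinite* comparison matrix, built from a paraboloid inscribed in the ridge. Gradient jumps have the favorable sign against this matrix, however short the step. We combine it with determinant potentials in the spirit of [2].

Section 2 describes the method and states the main theorem. Section 3 develops the geometric estimate. Section 4 proves linear convergence for all sequences that do not land abnormally close to the ridge, and Sect. 5 shows that the randomized line search almost surely generates such a sequence. Section 6 contains the example.

## 2 Line-Search BFGS Method

For a symmetric matrix $P$ we write $P[z]=z^TPz$, and we let $\log^+t=\max\{\log t,0\}$. Fix $0<c_1<c_2<1$ and a convex function $f:\mathbb R^n\to\mathbb R$, with $n\ge2$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. From a point $x_0$ and a positive definite matrix $H_0$, the method computes
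$$p_k=-H_kg_k,\qquad s_k=\alpha_kp_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k,$$
$$H_{k+1}=V_kH_kV_k^T+\frac{s_ks_k^T}{y_k^Ts_k},\qquad V_k=I-\frac{s_ky_k^T}{y_k^Ts_k}.$$
The step length $\alpha=\alpha_k>0$ satisfies the Armijo and weak Wolfe conditions
$$f(x_k+\alpha p_k)\le f_k+c_1\alpha g_k^Tp_k,\tag{1}$$
$$\nabla f(x_k+\alpha p_k)^Tp_k\ge c_2g_k^Tp_k.\tag{2}$$
A *BFGS sequence* is an infinite sequence generated in this way, along which the gradient exists and is nonzero.

We use the notation
$$B_k=H_k^{-1},\quad q_k=H_k[g_k],\quad \delta_k=-g_k^Ts_k=\alpha_kq_k,\quad \tau_k=y_k^Ts_k,\quad b_k=\frac{\alpha_k\delta_k}{\tau_k}.$$
Convexity and the line search conditions give
$$c_1\delta_k\le f_k-f_{k+1}\le\delta_k,\qquad \tau_k\ge(1-c_2)\delta_k.\tag{3}$$
With $\bar B_k=B_k-g_kg_k^T/q_k$, the standard formulas for the update [10] read
$$\bar B_k\succeq0,\quad \bar B_ks_k=0,\quad B_{k+1}=\bar B_k+\frac{y_ky_k^T}{\tau_k},\quad \det B_{k+1}=\frac{\det B_k}{b_k}.\tag{4}$$

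The following line search is that of [3,4], except that there the first trial step is one.

**Algorithm (Randomized line search)**

1. Set $\alpha_{\min}=0$ and $\alpha_{\max}=+\infty$. Draw $\alpha$ uniformly from $[1,2]$, independently of the past.
2. If (1) fails, set $\alpha_{\max}=\alpha$. Otherwise, if (2) fails, set $\alpha_{\min}=\alpha$. Otherwise accept $\alpha$ and stop.
3. If $\alpha_{\max}<+\infty$, set $\alpha=(\alpha_{\min}+\alpha_{\max})/2$, and otherwise set $\alpha=2\alpha_{\min}$. Return to Step 2.

**Definition 2.1** A minimizer $\bar x$ of $f$ is a *curved ridge minimizer* if $f=\max\{\phi_+,\phi_-\}$ near $\bar x$, for $C^3$ functions $\phi_\pm$ with the following properties.

1. The gradients $\nabla\phi_\pm(\bar x)$ are nonzero and point in opposite directions. Let $U$ be their orthogonal complement.
2. Both Hessians $\nabla^2\phi_\pm(\bar x)$ are positive definite on $U$.
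3. The difference of these Hessians is positive or negative definite on $U$.

The *ridge* is the hypersurface $\mathcal M=\{\phi_+=\phi_-\}$ near $\bar x$.

Property 3 says that $\mathcal M$ has a definite second fundamental form. In the plane it just says that the curvature is nonzero, as in the curved version
$$u^2+\max\{v-\gamma u^2,\,-a(v-\gamma u^2)\}\qquad(a>0,\ 0<\gamma<1)$$
of the example in [4]. Another example is the exact penalty function $\phi+\lambda\max\{h,0\}$, where $\phi$ and $h$ are $C^3$ with positive definite Hessians. The definition holds if the constraint $h\le0$ is active at the solution, with nonzero gradient and with multiplier in $(0,\lambda)$.

**Theorem 2.1** *Let $\bar x$ be a curved ridge minimizer of the convex function $f$. There exist $\bar t>0$ and $\rho<1$, depending only on $f,c_1,c_2$, with the following property. Take any $x_0\notin\mathcal M$ with $f(x_0)\le f(\bar x)+\bar t$, and any positive definite $H_0$. With probability one, the BFGS method with the randomized line search generates an infinite sequence converging to $\bar x$, and*
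$$\limsup_{N\to\infty}\,\big(F_N-f(\bar x)\big)^{1/N}\le\rho,$$
*where $F_N$ is the value at the last iterate accepted within the first $N$ function evaluations.*

The proof occupies the next three sections.

## 3 BFGS near a Curved Ridge

### 3.1 Local Estimates

The method is invariant under affine changes of variable. We may therefore suppose that $\bar x=0$, $f(0)=0$, and $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$, and that $\mathcal M$ is the graph of a $C^3$ function $\psi$ with
$$\psi(0)=0,\qquad\nabla\psi(0)=0,\qquad\nabla^2\psi(0)=I.$$
Subscripts $u$ and $v$ denote components. Put
$$r(x)=v-\psi(u),\qquad T(x)=\begin{bmatrix}I\\ \nabla\psi(u)^T\end{bmatrix},$$
so that $T^T\nabla r=0$. Label the pieces so that $f=\phi_\pm$ where $\pm r\ge0$. Then $\partial_v\phi_\pm(0)=\pm a_\pm$ with $a_\pm>0$. Let $A_\pm=\nabla^2_{uu}\phi_\pm(0)$. The function $u\mapsto f(u,\psi(u))$ has the positive definite Hessian $A=A_++a_+I$ at zero.

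The letters $c$ and $C$ denote positive constants that depend only on $f,c_1,c_2$ and may change from line to line. We reduce $\bar t$ finitely many times without comment. In estimates of sums over $k<K$, the symbol $O(1)$ denotes a term that is bounded in $K$ but may depend on the sequence.

Near zero, Taylor expansion gives
$$f(x)=\tfrac12A[u]+a_\pm|r(x)|+O(f(x)^{3/2}),\qquad T(x)^T\nabla f(x)=Au+O(f(x)).\tag{5}$$
In particular, $f$ is comparable to $|u|^2+|v|$, and by convexity the set $\{f\le\bar t\}$ is a small neighborhood of zero. Expanding the piece that is active at a smooth point $x$ gives
$$f(x+h)\ge f(x)+\nabla f(x)^Th+c|h_u|^2-Ch_v^2.\tag{6}$$

Consider a BFGS sequence with $f_0\le\bar t$, and put
$$r_k=r(x_k),\qquad G_k=\operatorname{diag}(I,f_k).$$
The matrices $G_k$ decrease, and $cf_k\le G_k[g_k]\le Cf_k$. If $f=O(f_k)$ at both $x$ and $x'$, then
$$|f(x)-f(x')|+|r(x)-r(x')|\le C\big(f_k\,G_k^{-1}[x-x']\big)^{1/2}.\tag{7}$$
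We call step $k$ a *crossing* if $r_kr_{k+1}<0$.

**Lemma 3.1** *The following estimates hold.*

1. *If $\alpha$ satisfies (1), then $G_k^{-1}[\alpha p_k]\le C\alpha q_k$. In particular, $G_k^{-1}[s_k]\le C\delta_k$.*
2. *Every step satisfies $G_k[y_k]\le Cf_k$ and $\tau_k\le Cf_k$.*
3. *If step $k$ is not a crossing, then $|y_k|^2\le C\delta_k$.*
4. *If step $k$ is a crossing and $z\in[x_k,x_{k+1}]\cap\mathcal M$, then $|T(z)^Ty_k|^2\le C\delta_k$ and $|r_k|\le C\tau_k$.*

*Proof* Let $s=\alpha p_k$ and $\delta=\alpha q_k\le f_k/c_1$. From (6) we have $c|s_u|^2\le\delta+Cs_v^2$. From $g_k^Ts=-\delta$ we have $|s_v|\le C(\delta+\sqrt{f_k}\,|s_u|)$. For small $f_k$ these give $|s_u|^2\le C\delta$ and $s_v^2\le Cf_k\delta$, which is Part 1.

Part 2 follows from the bound on the gradients and the Cauchy–Schwarz inequality. Part 3 holds because each $\nabla\phi_\pm$ is Lipschitz.

For a crossing, $y_k=\gamma\nabla r(z)+O(\sqrt{\delta_k})$ with $c\le|\gamma|\le C$. This gives the first claim of Part 4, and also $|\nabla r(z)^Ts_k|\le C(\tau_k+\delta_k)$. Since $|r_k|\le|\nabla r(z)^Ts_k|+C\delta_k$, the second claim follows from (3). □

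### 3.2 Inscribed Paraboloids

Given a constant $\sigma\in(0,\frac12)$, call step $k$ *small* if $\delta_k\le\sigma f_k$. A small crossing is *tight*, and every other step is *ordinary*. By Lemma 3.1,
$$G_k[y_k]\le C\tau_k\quad\text{for ordinary steps},\tag{8}$$
with a constant depending on $\sigma$. This is the inequality on which the smooth theory rests, and only tight steps can violate it.

A *contact* is a small step for which the segment $[x_k,x_k+2s_k]$ meets $\mathcal M$. We choose a point $z_k$ in the intersection, taking it in $[x_k,x_{k+1}]$ if the step is tight. By Lemma 3.1,
$$G_k^{-1}[x-z_k]\le C\sigma f_k\tag{9}$$
for every $x$ on the segment, and also for $x=x_{k-1}$ if step $k-1$ is small. Let $\mathcal U$ consist of the contacts and the small steps that immediately precede a contact.

**Proposition 3.1** *If $\sigma$ and then $\bar t$ are chosen small enough, every BFGS sequence with $f_0\le\bar t$ satisfies*
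$$\sum_{k\in\mathcal U,\ k<K}\frac{f_k}{q_k}\le CK+O(1).$$

*Proof* We choose small constants $\eta,\kappa,\sigma,\bar t$, in this order. The constant in (8) plays no part in these choices. For a contact $k$, put $T_k=T(z_k)$ and
$$J_k=\operatorname{tr}(T_k^T\bar B_kT_k)\ge0.$$

*Step 1: a summation identity.* Call a field $\Gamma(x)$ of symmetric matrices *transportable* if each difference $\Gamma(x+h)-\Gamma(x)$ has the form $hw^T+wh^T$. Since $\bar B_ls_l=0$, the function $\operatorname{tr}(\Gamma(x)\bar B_l)$ is then constant on the line through $x_l$ and $x_{l+1}$. For contacts $j<k$, we deduce from (4) that
$$\operatorname{tr}(\Gamma(z_k)\bar B_k)+\sum_{l=j+1}^{k}\frac{\Gamma(x_l)[g_l]}{q_l}=\operatorname{tr}(\Gamma(z_j)\bar B_j)+\sum_{l=j}^{k-1}\frac{\Gamma(x_{l+1})[y_l]}{\tau_l}.\tag{10}$$

*Step 2: the paraboloid.* Fix contacts $j<k$. The $u$-components of all the points involved lie in a ball $|u|\le C\sqrt{f_j}$. On this ball $\|\nabla^2\psi-I\|\le\epsilon/2$, where $\epsilon=C\sqrt{f_j}\le1/9$. Let $\pi$ be the quadratic with Hessian $(1+\epsilon)I$ that agrees with $\psi$ to first order at $\bar u=(z_k)_u$. The difference $E=\pi-\psi$ satisfies
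$$\tfrac{\epsilon}{4}|u-\bar u|^2\le E(u)\le\epsilon|u-\bar u|^2,\qquad|\nabla E|^2\le9\epsilon E.$$
Define
$$\begin{aligned}\Gamma(x)[\zeta]&=|\zeta_u+\zeta_v\nabla\pi(u)|^2+2(1+\epsilon)(v-\pi(u))\zeta_v^2\\&=|T(x)^T\zeta+\zeta_v\nabla E(u)|^2+2(1+\epsilon)(r(x)-E(u))\zeta_v^2.\end{aligned}$$
Because $|\nabla\pi|^2-2(1+\epsilon)\pi$ is constant, we have
$$\Gamma(x+h)[\zeta]-\Gamma(x)[\zeta]=2(1+\epsilon)\,\zeta_v\,\zeta^Th,\tag{11}$$
so $\Gamma$ is transportable. The inequality $|a+b|^2\le(1+9\epsilon)\big(|a|^2+|b|^2/(9\epsilon)\big)$ gives
$$\Gamma(z)\preceq(1+9\epsilon)T(z)T(z)^T\quad(z\in\mathcal M),\qquad\Gamma(z_k)=T_kT_k^T,\tag{12}$$
for points $z$ over the same ball.

Each term of the last sum in (10) is at most $C$. For an ordinary step this follows from (8), since $\Gamma(x_{l+1})\preceq CG_l$. For a tight step, (11), (12) and Lemma 3.1 give
$$\Gamma(x_{l+1})[y_l]\le\Gamma(z_l)[y_l]+C\tau_l\le2|T_l^Ty_l|^2+C\tau_l\le C\tau_l.$$

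For $j<l\le k$ we always have $\Gamma(x_l)[g_l]\ge-Cf_l$. Call $l$ *far* if $|r_l|>\eta f_l$. If $l$ is not far, then (5) gives $|T(x_l)^Tg_l|^2\ge cf_l$, uniformly for small $\eta$. Moreover $E(u_l)\le C\epsilon f_l$. We can therefore fix $\eta$ so that $\Gamma(x_l)[g_l]\ge cf_l$ for all such $l$. Now (10) yields
$$J_k+c\sum_{j<l\le k}\frac{f_l}{q_l}\le(1+9\epsilon)J_j+C(k-j)+C\sum_{j<l\le k,\ l\text{ far}}\frac{f_l}{q_l}.\tag{13}$$

*Step 3: short gaps.* Call the gap between consecutive contacts $j<k$ *short* if $f_k\ge(1-\kappa)f_j$, and *long* otherwise. Suppose it is short, and let $l\in(j,k]$ be far.

By (7) and (9), $|r_{j+1}|\le C\sqrt\sigma f_j$. Since $f_l\le f_{j+1}$, the expansion (5) gives $A[u_{j+1}]-A[u_l]\ge c\eta f_j$ for small $\sigma$. Hence $|u_l-u_{j+1}|^2\ge c\eta^2f_j$. By (6),
$$g_l^T(x_l-x_{j+1})\ge-\kappa f_j+c\eta^2f_j-Cf_j^2.$$
We fix $\kappa$ so that the right side is at least a constant multiple of $f_j$.

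Apply (10) to the transportable field $(x-x_{j+1})(x-x_{j+1})^T$. On the right, the trace and the term $l=j$ vanish. The remaining steps are ordinary, so each contributes at most $Cf_j$. All terms on the left are nonnegative. Thus the sum of $f_l/q_l$ over the far indices in $(j,k]$ is at most $C(k-j)$.

It now follows from (13) that
$$J_k+c\sum_{l\in\mathcal U,\ j<l\le k}\frac{f_l}{q_l}\le\big(1+C\sqrt{f_j}\big)J_j+C(k-j)\tag{14}$$
for any contacts $j<k$ between which all gaps are short.

*Step 4: long gaps.* We next prove (14) for a single long gap. Put $h=z_k-z_j$. For small $\sigma$, (7) and (9) give $f(z_j)-f(z_k)\ge\kappa f_j/2$. Hence $G_j^{-1}[h]\ge c\kappa^2f_j$.

For $\zeta\perp h$, relations (11) and (12) show that $|T_k^T\zeta|^2\le(1+9\epsilon)|T_j^T\zeta|^2$. So there is a matrix $R$ with $\|R\|^2\le1+9\epsilon$ such that $T_k^T\zeta=R^TT_j^T\zeta$ for all these $\zeta$. In other words,
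$$T_k=T_jR+h\lambda^T$$
for some vector $\lambda$. The matrices $G_j^{-1/2}T_j$ and $G_j^{-1/2}T_k$ are bounded, so $|\lambda|\le C/(\kappa\sqrt{f_j})$.

Let $Y(x)=T_k+(x-z_k)\lambda^T$, and apply (10) to the transportable field $YY^T$. Since $Y(z_j)=T_jR$, the trace on the right is at most $(1+9\epsilon)J_j$. The matrices $G_l^{-1/2}Y(x_{l+1})$ are bounded for $j\le l<k$, so each ordinary step contributes at most $C$. Only step $j$ can be tight, and in that case
$$|Y(x_{j+1})^Ty_j|^2\le2|R^TT_j^Ty_j|^2+2|\lambda|^2\tau_j^2\le C\tau_j.$$

All terms on the left are nonnegative. An index $l\in\mathcal U\cap(j,k]$ equals $k-1$ or $k$, and (9) gives
$$|Y(x_l)^Tg_l-T(x_l)^Tg_l|\le C\kappa^{-1}\sqrt{\sigma f_l}.$$
For small $\sigma$, this index is not far and $|Y(x_l)^Tg_l|^2\ge cf_l$. This proves (14).

*Step 5: summation.* Divide the period between the first contact and the last contact with index at most $K$ into long gaps and maximal stretches of short gaps. Inequality (14) holds on each part. Every long gap reduces $f$ by the factor $1-\kappa$, so the product of all the factors $1+C\sqrt{f_j}$ is bounded by a constant. Divide each inequality by the corresponding partial product and add. The terms $J_k$ telescope, and the result follows. □

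From now on $\sigma$ is fixed. Put $\omega_k=1+f_k/q_k$ for $k\in\mathcal U$, and $\omega_k=1$ otherwise. Then
$$\sum_{k<K}\omega_k\le CK+O(1).\tag{15}$$
Since $\delta_k=\alpha_kq_k$, we also have
$$\frac{f_k}{q_k}\le C\omega_k(1+\alpha_k),\quad\frac{f_k}{\delta_k}\le C\omega_k\Big(1+\frac1{\alpha_k}\Big)\quad\text{if $k\in\mathcal U$ or step $k$ is not small}.\tag{16}$$

## 4 BFGS with a Guarded Line Search

An iterate very close to the ridge can be followed by a tiny crossing, which adds a huge term to $B_k$. We measure this danger as follows.

**Definition 4.1** The *depth* of step $k$ is
$$d_k=\log^+\frac{\delta_k}{\operatorname{dist}(x_{k+1},\mathcal M)}.$$
For $M\ge1$, a BFGS sequence is *$M$-guarded* if $\sum_{k<K}d_k^2\le MK+O(1)$.

We will follow the three quantities
$$S_k=\log\det(I+G_kB_k),\qquad W_k=\log\det(H_k+G_k),\qquad\tilde q_k=(B_k+G_k^{-1})^{-1}[g_k].$$
They satisfy $S_k\ge0$ and $W_k=S_k-\log\det B_k\ge\log f_k$. Furthermore,
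$$cf_ke^{-S_k}\le\tilde q_k\le Cf_k,\qquad\frac1{\tilde q_k}\le\frac{(B_k+G_k^{-1})[s_k]}{\delta_k^2}\le\frac1{q_k}+\frac C{\delta_k}.\tag{17}$$

Write $\Delta S_k=S_{k+1}-S_k$, and similarly for $W$. By (4), $\Delta W_k=\Delta S_k+\log b_k$. The Cauchy–Schwarz inequality and $\bar B_ks_k=0$ give
$$\frac{\det(I+G_kB_k)}{\det(I+G_k\bar B_k)}=1+\frac{(\bar B_k+G_k^{-1})^{-1}[g_k]}{q_k}\ge1+\frac{\delta_k^2}{q_kG_k^{-1}[s_k]}\ge1+c\alpha_k.$$
Hence $\Delta S_k\le\log(1+G_k[y_k]/\tau_k)-\log(1+c\alpha_k)$. Using $b_k\le C\alpha_k$, (8) and Lemma 3.1, we obtain
$$\Delta S_k\le C-\log^+\alpha_k,\quad\Delta W_k\le C-\log^+(1/\alpha_k)\qquad\text{for ordinary steps},\tag{18}$$
$$\Delta W_k\le\log\frac{Cf_k\delta_k^2}{q_k\tau_k^2}\le C+\log\omega_k-\log^+\frac{\tau_k}{\delta_k}\qquad\text{for tight steps}.\tag{19}$$
Finally, $B_k\preceq B_j+\sum_{j\le l<k}y_ly_l^T/\tau_l$ implies
$$S_k-S_j\le n\log\Big(1+\sum_{j\le l<k}\frac{G_l[y_l]}{\tau_l}\Big).\tag{20}$$

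### 4.1 Steps on One Side of the Ridge

We begin with a fact about a single update. For positive definite $D$, and $H=B^{-1}$, define
$$\Phi(B,g,D)=\beta\log\frac{\det(I+DB)^2}{\det B}+\log\big((B+D^{-1})^{-1}[g]\big),$$
$$\Psi(H,D)=\min\{\log\det P:\ P\succeq H,\ P\succeq D\}.$$

**Lemma 4.1** *For each $\bar\vartheta\in(0,1)$ there exists $\beta\ge1$ and there exists $c_0>0$ with the following property. If $Dy_k=s_k$ and $|\tau_k/\delta_k-1|\le\bar\vartheta$, then*
$$\Phi(B_{k+1},g_{k+1},D)\le\Phi(B_k,g_k,D)-c_0,\qquad\Psi(H_{k+1},D)\le\Psi(H_k,D).$$

*Proof* Drop the index $k$, and put $\vartheta=\tau/\delta-1$. After a linear change of variable, $D=I$ and $s=y=\sqrt\tau\,e_1$. For some vector $z$ and positive definite $B'$,
$$B=\begin{bmatrix}b&z^T\\z&B'+zz^T/b\end{bmatrix},\quad B_+=\begin{bmatrix}1&0\\0&B'\end{bmatrix},\quad g=-\frac{\delta}{\sqrt\tau}\begin{bmatrix}1\\z/b\end{bmatrix},\quad g_+=\frac{\delta}{\sqrt\tau}\begin{bmatrix}\vartheta\\-z/b\end{bmatrix}.$$
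Let $w=(I+B')^{-1}[z]/b$ and $m=1+b+w$. Then $\det(I+B)=m\det(I+B')$, and
$$(I+B)^{-1}[g]=q\,\frac{b+w}{m},\qquad(I+B_+)^{-1}[g_+]=q\Big(\frac{b\vartheta^2}{2}+w\Big).$$
Hence $e^\Phi$ is multiplied by
$$\Big(\frac{4b}{m^2}\Big)^\beta Q,\qquad\text{where}\quad Q=m\,\frac{b\vartheta^2/2+w}{b+w}\le m.$$
On the set $b>0$, $w\ge0$, we have $4b/m^2\le1$, with equality only at $(b,w)=(1,0)$. On a neighborhood of that point, $Q\le(1+\bar\vartheta^2)/2$. Outside that neighborhood, $4b/m^2\le\lambda$ for some $\lambda<1$, and the multiplier is at most $4\lambda^{\beta-1}$. The first claim follows for large $\beta$.

For the second claim, let $\Pi=I-e_1e_1^T$, so that $H_+=\Pi H\Pi+e_1e_1^T$. If $P$ dominates $H$ and $I$, then $\Pi P\Pi+e_1e_1^T$ dominates $H_+$ and $I$. Its determinant is $P^{-1}[e_1]\det P\le\det P$. □

We fix $\beta$ by taking $\bar\vartheta=\max\{c_2,1-c_1\}$.

**Lemma 4.2** *Let $\theta>0$ be small and $\bar t\le\theta^4$. If none of the steps $j,\dots,k-1$ is a crossing, then*
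$$c(k-j)\le\beta(S_j-S_k+W_j-W_k)+\log\frac{\tilde q_j}{\tilde q_k}+C\log\frac1\theta,\tag{21}$$
$$W_k-W_j\le C\theta(k-j)+C\log\frac1\theta.\tag{22}$$
*The constants do not depend on $\theta$.*

*Proof* The same piece $\phi_\pm$ is active at $x_j,\dots,x_k$. Put $D_l=\operatorname{diag}(A_\pm^{-1},f_l/\theta^2)$. For $j\le l<k$, Lemma 3.1 and Taylor expansion give
$$y_l=\big(A_\pm(s_l)_u+O(\sqrt{f_l\delta_l}),\ O(\sqrt{\delta_l})\big),\qquad(s_l)_v^2\le Cf_l\delta_l.$$
Therefore $D_l[y_l-D_l^{-1}s_l]\le C\theta^2\delta_l$. Since $c\delta_l\le\tau_l\le C|s_l|^2$, we also have $D_l^{-1}[s_l]\ge c\delta_l$.

In coordinates where $D_l=I$, the vector $h=y_l-s_l$ thus satisfies $|h|\le C\theta|s_l|$. The symmetric matrix
$$I+\frac{hs_l^T+s_lh^T}{|s_l|^2}-\frac{(h^Ts_l)s_ls_l^T}{|s_l|^4}$$
maps $s_l$ to $y_l$. Its inverse $D$ satisfies $Dy_l=s_l$ and $e^{-C\theta}D_l\preceq D\preceq e^{C\theta}D_l$.

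The trapezoid rule gives $f_{l+1}-f_l=-\delta_l+\tau_l/2+O(\delta_l^{3/2})$. By (3), $1-c_2\le\tau_l/\delta_l\le2-c_1$, so Lemma 4.1 applies.

Both $\Phi$ and $\Psi$ are nondecreasing in $D$, and multiplying $D$ by $e^t$, with $t>0$, increases them by at most $Ct$. Moreover $D_{l+1}\preceq D_l$. Hence each step decreases $\Phi(B_l,g_l,D_l)$ by at least $c_0-C\theta\ge c_0/2$, and increases $\Psi(H_l,D_l)$ by at most $C\theta$.

It remains to compare these functions with $S$, $W$ and $\tilde q$ at the two ends. We have $cG_l\preceq D_l\preceq C\theta^{-2}G_l$, and $0\le\log\det(H+D)-\Psi(H,D)\le n\log2$. So the comparisons cost at most $C\log(1/\theta)$. □

### 4.2 Linear Convergence

Let $\ell_K=\log(f_0/f_K)$.

**Theorem 4.1** *At a curved ridge minimizer of a convex function, there exists $\bar t>0$ with the following property. For each $M$ there is a constant $C_M$ such that every $M$-guarded BFGS sequence with $f_0\le\bar t$ satisfies*
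$$K+\sum_{k<K}|\log\alpha_k|\le C_M\,\ell_K+O(1).$$
*In particular, the sequence converges R-linearly to the minimizer.*

*Proof* Let $X$ be the number of tight steps among the first $K$. By (3),
$$\sum_{k<K}\frac{\delta_k}{f_k}\le\frac{\ell_K}{c_1}.\tag{23}$$
Call a step *special* if it is tight, immediately precedes a tight step, or is not small. Among the first $K$ steps, at most $C(X+\ell_K)+1$ are special. The others form maximal intervals, which we call *runs*. There are at most $C(X+\ell_K)+2$ runs, and Lemma 4.2 applies to each. Every special step satisfies (16).

Call a quantity *controlled* if it is at most
$$C\theta K+C'(X+\ell_K)+O(1),$$
where $C'$ may depend on $\theta$ and $M$, but $C$ may not. We have $\log\omega\le\theta\omega+\log(1/\theta)$ and $d\le\theta d^2/M+M/\theta$. By (15) and the guard, the sum of $1+\log\omega_k+d_k$ over the special steps is therefore controlled.

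*Step 1: the variation of $W$.* Partition the first $K$ steps into runs and single special steps. By (18), (19) and (22), the positive parts of the increments of $W$ over this partition have a controlled sum. Since $W_K\ge-\ell_K-O(1)$, the absolute values of these increments also have a controlled sum.

*Step 2: the variation of $S$.* Let $[j,k)$ be a maximal interval of tight steps in $[0,K)$, and suppose $j>0$. Step $j-1$ is ordinary and special, so (16) and (18) give
$$\log\frac{f_{j-1}}{\delta_{j-1}}\le C+\log\omega_{j-1}+|\Delta W_{j-1}|.$$
For $l\in[j,k)$, Lemma 3.1 gives $\tau_l\ge c|r_l|\ge c\,\delta_{l-1}e^{-d_{l-1}}$. Hence (19) implies
$$\log\frac{\delta_{l-1}}{\delta_l}\le C+\log\omega_l+d_{l-1}+|\Delta W_l|.$$
Adding these inequalities bounds every $\log(f_l/\delta_l)$ on the interval. Since $G_l[y_l]/\tau_l\le Cf_l/\delta_l$, inequality (20) yields
$$S_k-S_j\le C\sum_{l=j-1}^{k-1}\big(1+\log\omega_l+d_l+|\Delta W_l|\big).$$
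If $j=0$, we start instead from $\log(f_0/\delta_0)=O(1)$. By Step 1, these bounds have a controlled sum.

Over a run of length $L$, (8) and (20) show that $S$ increases by at most $n\log(1+CL)\le C\theta L+C'$. On an ordinary special step it increases by at most $C$.

Now partition the steps into runs, maximal intervals of tight steps, and single ordinary special steps. Since $S_K\ge0$, we conclude that $S_K$ is controlled, and that the absolute increments of $S$ over this partition have a controlled sum.

*Step 3: the length of the runs.* Let $[j,k)$ be a run. If $k<K$, then step $k$ is ordinary and special. By (16)–(18),
$$\log\frac{\tilde q_j}{\tilde q_k}\le C+\log\frac{f_j}{f_k}+\log\omega_k+|\log\alpha_k|,\qquad|\log\alpha_k|\le C+|\Delta S_k|+|\Delta W_k|.$$
If $k=K$, then (17) bounds $\log(\tilde q_j/\tilde q_k)$ by $C+\ell_K+S_K$.

Summing (21) shows that the total length of the runs is controlled. Hence $K$ itself is controlled. We now fix $\theta$, independently of $M$, so that the term $C\theta K$ can be absorbed, and then we fix $\bar t$. For the rest of the proof, constants may depend on $M$. We obtain
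$$K\le C(X+\ell_K)+O(1),\tag{24}$$
and every controlled quantity has a bound of the same form.

*Step 4: the number of tight steps.* Let $0<\epsilon<1$. By (4), step $k<K$ multiplies $\det(I+\epsilon G_KB_k)$ by at most $1+\epsilon G_k[y_k]/\tau_k$. On the other hand,
$$\det(I+\epsilon G_KB_K)\ge\epsilon^nf_K\det B_0\prod_{k<K}b_k^{-1}.$$
Therefore
$$\sum_{k<K}\log\Big(b_k\Big(1+\frac{\epsilon G_k[y_k]}{\tau_k}\Big)\Big)\ge-\ell_K-O(1).$$
An ordinary step contributes at most $\Delta W_k-\Delta S_k+C$. By Steps 1–3, these contributions total at most $C(X+\ell_K)+O(1)$. A tight step contributes at most
$$\log\frac{C(\delta_k+\epsilon f_k)}{q_k}\le C+\log\omega_k+\log\epsilon+\frac{\delta_k}{\epsilon f_k}.$$
Using (23), we arrive at
$$X\log\frac1\epsilon\le C(X+\ell_K)+\frac{\ell_K}{c_1\epsilon}+O(1),$$
where $C$ does not depend on $\epsilon$. Fixing $\epsilon$ small gives $X\le C\ell_K+O(1)$, and (24) then bounds $K$.

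*Step 5: the step lengths.* For ordinary steps, (18) gives $|\log\alpha_k|\le C-\Delta S_k-\Delta W_k$. For tight steps we have $cb_k\le\alpha_k\le\omega_k$, so
$$|\log\alpha_k|\le C+2\log\omega_k+\Delta S_k-\Delta W_k.$$
By Steps 1–3, both sums are at most $C\ell_K+O(1)$. □

## 5 BFGS with a Randomized Line Search

We now show that the random first trial provides the guard, and that the searches are inexpensive.

**Lemma 5.1** *If $x_k\notin\mathcal M$ and $f_k\le\bar t$, then the randomized line search almost surely terminates at a point outside $\mathcal M$. The number of trials is at most*
$$C\big(1+|\log\alpha_k|+\log\omega_k\big).$$
*Conditionally on the past, $\mathbb P(d_k\ge t)\le Ce^{-t/2}$ for all $t>0$.*

*Proof* Drop the index $k$, and let $\chi(t)=f(x+tp)$. By convexity, (1) holds exactly on an interval $[0,\alpha_+]$. At smooth points, (2) holds exactly when $t\ge\alpha_-$, for some $\alpha_->0$. Since $\chi(\alpha_-)\le\chi(0)-c_2q\alpha_-$, we have $\alpha_-<\alpha_+$ and
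$$(\alpha_+-\alpha_-)\big(\chi'(\alpha_+)+c_1q\big)\ge(c_2-c_1)q\alpha_-,$$
where $\chi'$ is the right derivative. Thus the relative width $w=\min\{1,\alpha_+/\alpha_--1\}$ satisfies
$$w=1,\qquad\text{or}\qquad\alpha_+<2\alpha_-\ \text{ and }\ \frac1w\le C\Big(1+\frac{\chi'(\alpha_+)}q\Big).\tag{25}$$

Within $\{f\le\bar t\}$, the search line meets $\mathcal M$ at most twice. Every trial is a dyadic multiple of the first trial $t_0$, so almost surely no trial hits these points. The bracket $[\alpha_{\min},\alpha_{\max}]$ then always contains $[\alpha_-,\alpha_+]$.

The search begins by doubling or halving. After at most $C(1+|\log\alpha|)$ trials, it has either stopped or found a bracket $[t,2t]$. The $i$th subsequent bisection occurs only if $2^{1-i}\ge w$. Hence the search terminates within $C(1+|\log\alpha|+\log(1/w))$ trials.

By (25) and Lemma 3.1, we always have $1/w\le Cf(x)/\delta$. For a small step that is not a contact, $\chi$ is smooth on $[0,2\alpha]$ with $\chi''\le C|p|^2$, so $1/w\le C$. Together with (16), this proves the bound on the number of trials.

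Let $\bar\alpha$ be the point of $[\alpha_-,\alpha_+]$ nearest to one. It is determined by the past, and the description above shows that $\alpha/\bar\alpha\in[\frac12,2]$. It also shows that $\alpha/t_0$ is a power of two times an odd integer not exceeding $4/w$. For each such integer, the resulting value of $\log_2\alpha$ modulo one has a bounded density. Hence
$$\mathbb P(\alpha/\bar\alpha\in Z)\le C|Z|/w\tag{26}$$
for measurable $Z\subset[\frac12,2]$, where $|Z|$ is the Lebesgue measure.

Put $\bar s=\bar\alpha p$, $\bar\delta=\bar\alpha q$, and
$$\bar r(t)=r(x+t\bar s),\qquad m=|\bar s_u|^2+|\bar r'(0)|.$$
Lemma 3.1 applies to $\bar s$. On $[0,2]$ we have
$$\tfrac12|\bar s_u|^2\le-\bar r''\le2|\bar s_u|^2,\qquad|\bar r'|\le4m.$$
So the slope of $t\mapsto f(x+t\bar s)$ increases by at most $C(m+f(x)\bar\delta)$ on this interval. Since $\bar\alpha\ge\alpha_-$, it increases by at least $(1-c_2)\bar\delta$. Using (25), we obtain
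$$m\ge c\bar\delta,\qquad w\ge c\bar\delta/m.$$

The event $d_k\ge t$ implies that $\alpha/\bar\alpha$ lies in the set $Z$ where $|\bar r|\le Ce^{-t}\bar\delta$. If $|\bar r'(0)|\ge8|\bar s_u|^2$, then $|\bar r'|\ge m/3$ throughout $[0,2]$, so $|Z|\le Ce^{-t}\bar\delta/m\le Ce^{-t}w$. Otherwise, $c\bar\delta\le m\le9|\bar s_u|^2\le C\bar\delta$. Then $w\ge c$ and $-\bar r''\ge c\bar\delta$, so $|Z|\le Ce^{-t/2}$. In both cases (26) gives the result. □

*Proof of Theorem 2.1* By Lemma 5.1, the method almost surely generates a BFGS sequence. The conditional second and fourth moments of $d_k$ are bounded by constants. The strong law for martingale differences then shows that the sequence is almost surely $M$-guarded, where $M$ depends only on $f,c_1,c_2$.

Let $N_K$ be the number of evaluations needed to produce $x_K$. Theorem 4.1, Lemma 5.1 and (15) give
$$N_K\le C\ell_K+O(1).$$

Next we observe that $f_{k+1}\ge cf_ke^{-d_k}$. This follows from (3) if $\delta_k\le f_k/2$, and from $f_{k+1}\ge c|r_{k+1}|$ otherwise. The guard implies $d_k=O(\sqrt k)$. Hence, if $N_k\le N<N_{k+1}$, then $F_N=f_k$ and
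$$N\le C\ell_{k+1}+O(1)\le C\ell_k+O(\sqrt N).$$
The rate follows, with $\rho=e^{-1/C}$. The iterates converge because $|x_k|^2\le Cf_k$. □

## 6 Example: Arbitrarily Slow Convergence

We now show that Theorem 4.1 fails without the guard. A tiny crossing confines the iterates almost to a tangent line of the ridge. Because the ridge is curved, this line misses the minimizer.

**Proposition 6.1** *Consider the convex function*
$$f(u,v)=2u^2+\big|v-\tfrac12u^2\big|,$$
*which has a curved ridge minimizer at zero. Suppose $c_1\le\frac12$, and let $\epsilon_k\to0$. There are BFGS sequences, starting arbitrarily near zero and converging to zero, for which $f_k\ge\epsilon_k$ infinitely often.*

*Proof* The two pieces are $\phi_+=\frac32u^2+v$ and $\phi_-=\frac52u^2-v$. Put $t=(1,u)^T$ and $\nu=(-u,1)^T$, so that $\nabla\phi_+-\nabla\phi_-=2\nu$.

Call a state $(x,H)$ *ready* if $u\ne0$, $h:=\frac12u^2-v>7u^2$, $H_{11}=\frac15$, and the search direction is a positive multiple of $e_2$. For any $u\ne0$, an example is
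$$x=(u,-7u^2),\qquad H=\begin{bmatrix}1/5&u\\u&6u^2\end{bmatrix}.$$
From a ready state we construct a cycle of steps, depending on an integer $L$ and a small $\epsilon>0$.

First take the step $(h+\epsilon)e_2$. It satisfies (1) and (2), and produces
$$H'=\tfrac15tt^T+\tfrac12(h+\epsilon)e_2e_2^T,\qquad p=-\tfrac45ut-\tfrac12(h+\epsilon)e_2.$$
The direction $p$ returns to the ridge within distance $O(\epsilon)$. The slope of $\phi_-$ along $p$ at that point tends to $h/2-16u^2/5>0$ as $\epsilon\to0$. So a step ending just beyond the ridge is acceptable, and we take it.

As $\epsilon\to0$, the new point tends to $(u,u^2/2)$. The new matrix tends to $VH'V^T$ evaluated at $\epsilon=0$, where $V=I-p\nu^T/(\nu^Tp)$. This limit is a positive multiple of $tt^T$.

Now apply the BFGS formulas to $\phi_-$. Take $L$ steps, each of $1-c_2/2$ times the exact minimizing length, and then one exact step. Such steps satisfy (1) and (2) for the quadratic $\phi_-$.

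For the limiting data, the formulas remain well defined and the matrices remain positive multiples of $tt^T$. The new points lie on the tangent line, strictly below the ridge. The last is the minimizer of $\phi_-$ on that line, where the first coordinate is $u'=u/5$, the vertical distance to the ridge is $8u'^2$, and the value is $2u^2/5$.

Fix $L$. By continuity, for small $\epsilon>0$ these are also valid steps for $f$. They end at a point with $0<|u'|\le|u|/4$, vertical distance greater than $7u'^2$, and value at least $u^2/3$. The last gradient increment is $y=(5s_u,0)^T$. The secant equation $Hy=s$ therefore gives $H_{11}=\frac15$, and shows that the next direction $p'$ satisfies $y^Tp'=-s^Tg=0$. Since $p'$ is a descent direction, it is a positive multiple of $e_2$. The state is again ready.

We repeat this construction, each time choosing $L$ so large that $\epsilon_k\le u^2/3$ at the end of the cycle. The values after the second step of each cycle can be kept below $3u^2$, so the sequence converges to zero. □

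## 7 Conclusions

At a curved ridge minimizer of a convex function, the BFGS update needs no modification to converge linearly. What matters is that the line search should not repeatedly land abnormally near the ridge. A random first trial step prevents this almost surely, whereas the Armijo–Wolfe conditions alone do not.

Our theorem differs from the challenge in [3] in several ways. It is local, the randomness lies in the line search rather than in the initial data, and rejected trials are counted but their values are not estimated. We also use definite curvature in an essential way, to inscribe the paraboloids. We leave open whether the same randomization gives linear convergence on saddle-shaped ridges, or when more than two smooth pieces are active.
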